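\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]

\title{SING Revisited: The Escape Theorem from One Triangle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a simpler proof of the main theorem of Courtois, Scieur, Morel, Arias and Eboli on SING, a gradient method that standardizes each of the $D$ parameter tensors of a network. Their theorem says that one step with learning rate at least $2r/\sqrt{D}$ leaves the largest ball, of radius $r$, in a basin of attraction. Our proof compares the length of the step with the diameter of the ball. It uses one triangle inequality and no lemma, keeps the original constants, and also covers off-center balls and stochastic gradients. An explicit example shows that the threshold is optimal. As a complement, we derive both convergence theorems for SING from one short argument, with a smaller constant.
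\end{abstract}

\section{Introduction}

Gradient descent slows down near a critical point, so even a narrow local minimum can hold it. Normalized methods avoid this slowdown by prescribing the length of their steps. The SING technique of Courtois et al.~\cite{sing} does so tensor by tensor, after centering the gradient. The result they single out as their main one, \cite[Theorem 3.1]{sing}, gives learning rates above which SING and gradient descent leave a ball inscribed in a basin of attraction in a single step.

Their proof, the only one we know of, follows the squared distance to the critical point. It writes this quantity as a quadratic in the learning rate, completes the square, and discards the remainder by Cauchy--Schwarz. It then solves for the learning rate, which gives a condition that depends on the direction of the step. A worst-case bound on an inner product finally removes that dependence.

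\textbf{Contributions.} We show that the direction of the step never has to enter. The hypothesis on the learning rate says exactly that the step $z \to z_+$ has length at least $2r$. If $z$ lies in the open ball of center $c$ and radius $r$, then
\[
  \|z_+ - c\|_2 \;\geq\; \|z_+ - z\|_2 - \|z - c\|_2 \;>\; 2r - r \;=\; r.
\]
This is the whole argument (Theorem~\ref{th:escape}). It loses nothing, since below the threshold the iterates can stay in the ball forever (Theorem~\ref{th:sharp}). We also merge the two convergence theorems of \cite{sing} and lower their noise term from $(1+\sqrt{D})\epsilon$ to $\sqrt{D}\epsilon$ (Theorem~\ref{th:conv}). The proof of the main theorem uses neither of these complements.

Section~\ref{sec:alg} recalls the method and Section~\ref{sec:theo} states the results. Earlier work is reviewed in Section~\ref{sec:rel}, and Appendix~\ref{sec:proofs} contains the proofs.

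\section{Algorithm}\label{sec:alg}

Let $F:\mathbb{R}^p\to\mathbb{R}$ be a differentiable function to be minimized. The coordinates are partitioned into $D$ blocks $I_1,\dots,I_D$, one per parameter tensor, and $v_{I_k}$ denotes the $k$-th block of a vector $v$. Gradient centralization~\cite{gc}, written $\phi$, subtracts means within each tensor. It acts on each block as an orthogonal projection. We allow any map with this property, including the identity.

Given a learning rate $\eta>0$ and a gradient or gradient estimate $g_t$, the SING update is
\begin{equation}\label{eq:sing}
  x_{t+1} = x_t - \eta\, S(g_t),
  \qquad
  S(v)_{I_k} = \frac{\phi(v)_{I_k}}{\|\phi(v)_{I_k}\|_2}
  \quad (1\leq k\leq D).
\end{equation}
This is iteration (2) of \cite{sing}, where $S(v)$ is written $\phi(v)/\Gamma(\phi(v))$. It is defined when its $D$ denominators are nonzero, and the analysis in \cite{sing} takes this for granted. We do the same, except when we refer to the \emph{extended update}, in which $S(v)_{I_k}=0$ whenever $\phi(v)_{I_k}=0$.

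The point of comparison is gradient descent (GD),
\begin{equation}\label{eq:gd}
  y_{t+1} = y_t - \eta_{\mathrm{GD}}\nabla F(y_t).
\end{equation}

\section{Theoretical Analysis}\label{sec:theo}

We first state the escape theorem, then show that it is sharp, and end with convergence. In the first two subsections the gradients are exact, that is, $g_t=\nabla F(x_t)$.

\subsection{Escaping from narrow local minima}

\begin{definition}[Courtois et al.~\cite{sing}]
The basin of attraction of a critical point $x^*$ of $F$ is
\[
  W(x^*) = \{x\in\mathbb{R}^p : \langle \nabla F(x), x-x^*\rangle \geq 0\}.
\]
Let $\mathcal{B}(x^*)$ be a largest ball inside $W(x^*)$. We call its center $c$ and its radius $r$.
\end{definition}

The definition in \cite{sing} does not say whether the ball is open, or whether it must be centered at $x^*$. The proof given there infers escape from $\|x_{t+1}-x^*\|_2\geq r$, which corresponds to an open ball with $c=x^*$. We take $\mathcal{B}(x^*)$ to be open, allow either convention for the center, and treat the closed ball as well.

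\begin{restatable}[One-step escape; Theorem 3.1 of Courtois et al.]{theorem}{thescape}\label{th:escape}
Let $x_t$ (resp.\ $y_t$) be a non-critical point in $\mathcal{B}(x^*)$, and let $x_{t+1}$ be given by \eqref{eq:sing} (resp.\ $y_{t+1}$ by \eqref{eq:gd}). If
\[
  \eta \geq \frac{2r}{\sqrt{D}}
  \qquad \left(\text{resp. } \eta_{\mathrm{GD}} \geq \frac{2r}{\|\nabla F(y_t)\|_2}\right),
\]
then $x_{t+1}\notin\mathcal{B}(x^*)$ (resp.\ $y_{t+1}\notin\mathcal{B}(x^*)$). The same holds for the closed ball if the inequality on the learning rate is strict.
\end{restatable}

The proof uses only the length of the step. For SING this length does not depend on $g_t$, so the conclusion also holds for every realization of a stochastic gradient at which \eqref{eq:sing} is defined.

\subsection{Sharpness}

A single example shows that the threshold and the conventions above cannot be relaxed. It is built from a unit vector $e$ with $\phi(e)=e$ that has exactly $d$ nonzero blocks, each of norm $1/\sqrt{d}$. If $\phi$ is not identically zero on any block, such a vector exists for every $1\leq d\leq D$.

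\begin{restatable}[Trapped orbits]{theorem}{thsharp}\label{th:sharp}
Let $p\geq2$, and let $e=\phi(e)$ have exactly $d\geq1$ nonzero blocks, each of norm $1/\sqrt d$. Set
\[
  Q(x)=\|x\|_2^2-\tfrac12\langle x,e\rangle^2,
  \qquad
  F(x)=\tfrac12\|x\|_2^2-\tfrac14\|x\|_2^2\,Q(x).
\]
Then $0$ is a strict local minimum of $F$, and $\mathcal{B}(0)$ is the unit ball under either convention for the center. For $0<s\leq1$, SING with $\eta=2s/\sqrt{d}$ exchanges the non-critical points $se$ and $-se$, where the extended update is used if $d<D$. So does GD with $\eta_{\mathrm{GD}}=2s/\|\nabla F(se)\|_2$.
\end{restatable}

Here $r=1$, and the function $x\mapsto F(x/r)$ gives any other radius. Three choices of parameters are of interest.
\begin{itemize}
  \item Take $d=D$ and $s<1$. Every SING learning rate below $2r/\sqrt{D}$ then has an orbit that never leaves $\mathcal{B}(0)$. The constant $2$ is optimal for GD as well.
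  \item Take $d=D$ and $s=1$. The learning rate equals the threshold and the orbit stays on the boundary sphere. For closed balls, the strict inequality is therefore necessary.
  \item Take $d<D$ and $s=\sqrt{d/D}$. The extended update is trapped although $\eta=2r/\sqrt{D}$ and the gradient is nonzero. Thus Theorem~\ref{th:escape} does not carry over unchanged to the extended update. When only $d\geq1$ blocks of $\phi(g_t)$ are nonzero, the step has length $\eta\sqrt d$, and the same proof gives the correct threshold $2r/\sqrt{d}$.
\end{itemize}

\subsection{Convergence}

We now adopt the stochastic setting of \cite{sing}. The objective satisfies
\begin{equation}\label{eq:smooth}
  F\geq0, \qquad \|\nabla F(x)-\nabla F(y)\|_2\leq L\|x-y\|_2 \quad\text{for all } x,y,
\end{equation}
and we can draw independent copies of a random function $f$ such that
\begin{equation}\label{eq:noise}
  \mathbb{E}[\nabla f(x)]=\nabla F(x), \qquad
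  \mathbb{E}\big[\|\nabla f(x)-\nabla F(x)\|_2^2\big]\leq\sigma^2 \quad\text{for all } x.
\end{equation}
We measure stationarity with the seminorm $N(v)=\sum_{k=1}^D\|\phi(v)_{I_k}\|_2$, which appears in \cite{sing} as an intermediate quantity.

\begin{restatable}[Convergence with or without centralization]{theorem}{thconv}\label{th:conv}
Assume \eqref{eq:smooth} and \eqref{eq:noise}, and fix $x_0$ and $\epsilon>0$. Run \eqref{eq:sing}, or the extended update, with $g_t$ the average of $B\geq\sigma^2/\epsilon^2$ fresh independent samples of $\nabla f(x_t)$. Then for every $T\geq1$,
\[
  \frac1T\sum_{t=0}^{T-1}\mathbb{E}\big[N(\nabla F(x_t))\big]
  \leq \frac{F(x_0)}{\eta T}+\sqrt{D}\,\epsilon+\frac{\eta LD}{2}.
\]
For $\eta=2\epsilon/L$ and $T\geq LF(x_0)/(2\epsilon^2)$, the right-hand side is at most $(1+\sqrt{D}+D)\epsilon$.
\end{restatable}

We have $N(v)\geq\|\phi(v)\|_2=\langle v,\phi(v)\rangle^{1/2}$, and the last quantity is the pseudo-norm used in \cite[Theorem 3.4]{sing}. That theorem follows, and $\phi=I$ gives \cite[Theorem 3.3]{sing}. In both cases the bound is smaller by $\epsilon$.

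\section{Related Work}\label{sec:rel}

The closest work is \cite{sing}. The escape statement, the identity $\|S(v)\|_2=\sqrt{D}$, and the intuition that steps of fixed size jump over narrow minima all come from that paper. Our observation is that this intuition, phrased in terms of the diameter, is already a proof. The geometric fact behind it is of course elementary. Block-wise normalization was studied earlier by Yu et al.~\cite{yu}, and gradient centralization is due to Yong et al.~\cite{gc}.

Several works connect long steps with escape. Kleinberg, Li and Yuan~\cite{kly} describe how one noisy step can leave a basin of small diameter. They also give a learning rate above which a GD step gets no closer to a target point. Mohtashami, Jaggi and Stich~\cite{mjs} exhibit landscapes on which a large learning rate lets GD leave one minimum and converge to another. In continuous time, Murray, Swenson and Kar~\cite{msk} use the unit speed of normalized gradient descent to identify escape times near saddle points with path lengths. The oscillation of normalized gradient descent around a minimum is also known, and Arora, Li and Panigrahi~\cite{alp} analyze it for quadratics. Theorem~\ref{th:sharp} places such an oscillation in a bounded basin whose largest ball can be computed.

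For convergence, we follow the usual descent argument for normalized methods, as in \cite{sing}. Balles, Pedregosa and Le Roux~\cite{bpl} interpret block normalization through block norms, and Pethick et al.~\cite{pethick} carry out the descent argument for general norms. Our only change to the argument of \cite{sing} is to pass from the sampled gradient to the true one by Jensen's inequality, in place of a triangle inequality. We claim no priority for this standard device.

\section{Conclusion}

The escape theorem for SING holds because an open ball contains no two points at distance $2r$ or more, and this reason gives the optimal threshold. The scope of the result is that of the original. It concerns the plain iteration \eqref{eq:sing}, with no host optimizer such as AdamW and no constant added to the denominators. It guarantees that the next iterate leaves $\mathcal{B}(x^*)$, but not that it leaves $W(x^*)$ or that later iterates stay away.

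\appendix

\section{Theorems \& Proofs}\label{sec:proofs}

\thescape*

\begin{proof}
A SING step consists of $D$ blocks of norm $\eta$, so it has length $\eta\sqrt{D}$. A GD step has length $\eta_{\mathrm{GD}}\|\nabla F(y_t)\|_2$. In both cases the step $z\to z_+$ has length at least $2r$ by hypothesis, and therefore
\[
  \|z_+-c\|_2 \;\geq\; \|z_+-z\|_2-\|z-c\|_2 \;>\; 2r-r \;=\; r.
\]
The strict inequality comes from $\|z-c\|_2<r$ for the open ball, and from $\|z_+-z\|_2>2r$ for the closed ball.
\end{proof}

\thsharp*

\begin{proof}
Since $F(x)=\frac12\|x\|_2^2+O(\|x\|_2^4)$, the origin is a strict local minimum. Differentiating gives
\begin{equation}\label{eq:grad}
  \nabla F(x)=\big(1-\tfrac12Q(x)\big)\,x-\tfrac14\|x\|_2^2\,\big(2x-\langle x,e\rangle e\big).
\end{equation}
Hence $\langle\nabla F(x),x\rangle=\|x\|_2^2\,(1-Q(x))$ and $W(0)=\{Q\leq1\}$. As $e$ is a unit vector, $\frac12\|x\|_2^2\leq Q(x)\leq\|x\|_2^2$. In particular, $W(0)$ contains the unit ball.

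Suppose that $W(0)$ contains a ball of center $a$ and radius $\rho\geq1$. Being closed, it contains the closure of that ball. Choose a unit vector $w$ orthogonal to $e$, so that $Q(w)=1$. Since $Q$ is a quadratic form,
\[
  2\geq Q(a+\rho w)+Q(a-\rho w)=2Q(a)+2\rho^2.
\]
This forces $\rho=1$ and $a=0$. The unit ball is thus the unique largest ball in $W(0)$.

Finally, \eqref{eq:grad} gives $\nabla F(\pm se)=\pm(s-s^3/2)\,e$, and $s-s^3/2>0$ for $0<s\leq1$. The assumptions on $e$ then give $S(\nabla F(\pm se))=\pm\sqrt{d}\,e$. With the stated learning rates, both methods send $\pm se$ to $\pm se\mp2se=\mp se$.
\end{proof}

\thconv*

\begin{proof}
Each block of $S(v)$ has norm at most $1$, so $\|S(v)\|_2\leq\sqrt{D}$. Since $\phi$ is an orthogonal projection on each block, $\langle v_{I_k},\phi(v)_{I_k}\rangle=\|\phi(v)_{I_k}\|_2^2$, and so $\langle v,S(v)\rangle=N(v)$.

A function with $L$-Lipschitz gradient satisfies $F(x+h)\leq F(x)+\langle\nabla F(x),h\rangle+\frac L2\|h\|_2^2$ for all $x$ and $h$ \cite[Lemma 1.2.3]{nesterov}. Apply this at $x_t$ with $h=-\eta S(g_t)$, and write $\nabla F(x_t)=g_t-\xi_t$. By Cauchy--Schwarz,
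\begin{equation}\label{eq:descent}
  N(g_t)
  =\langle\nabla F(x_t),S(g_t)\rangle+\langle\xi_t,S(g_t)\rangle
  \leq\frac{F(x_t)-F(x_{t+1})}{\eta}+\frac{\eta LD}{2}+\sqrt{D}\,\|\xi_t\|_2.
\end{equation}
All terms are integrable, by \eqref{eq:noise} and the bound $\|x_t-x_0\|_2\leq t\eta\sqrt{D}$.

Given $x_t$, the error $\xi_t$ is an average of $B$ independent centered vectors, each of variance at most $\sigma^2$. Moreover $N$ is convex. Jensen's inequality therefore yields
\[
  \mathbb{E}\big[\|\xi_t\|_2\mid x_t\big]\leq\frac{\sigma}{\sqrt{B}}\leq\epsilon,
  \qquad
  N(\nabla F(x_t))\leq\mathbb{E}\big[N(g_t)\mid x_t\big].
\]
Take expectations in \eqref{eq:descent} and average over $0\leq t<T$. The values of $F$ telescope, and $F(x_T)\geq0$ gives the claimed bound. For the stated $\eta$ and $T$, its three terms are at most $\epsilon$, $\sqrt{D}\,\epsilon$ and $D\epsilon$.
\end{proof}

\end{document}
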